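# An Elementary Proof of the Factor-2 Theorem for the Hybrid Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—** We revisit the theorem of Srivastava and Bullo that the knapsack problem with $N$ sigmoid utilities can be approximated within a factor of 2 in $O(N^2)$ time. We prove it with a different algorithm, which overspends the resource by half, splits the items into two feasible groups, and keeps the better group. The proof uses only that the utilities are nonnegative and nondecreasing, and it gives $O(N\log^4N)$ real operations and function evaluations. Some change of algorithm is necessary, because the original one, as printed, can miss the factor of 2. For sigmoid utilities with strictly unimodal derivatives, we also correct that algorithm and give a short proof of its guarantee.

## I. INTRODUCTION

An operator who monitors several camera feeds has to divide a limited amount of time among them. A brief glance at a feed is worth little, and a very long look is worth little more than a moderate one. The resulting allocation problem has sigmoid utilities and is not convex.

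This problem has a long history. Freeland and Weinberg [8] replace each utility by its concave envelope, and Ağralı and Geunes [1] show that the problem is NP-hard. Udell and Boyd [12] bound the error of envelope relaxations for general separable problems. Srivastava and Bullo [10], [11] search for a Lagrange multiplier and solve an associated 0–1 knapsack problem greedily. The main theorem of [10], Theorem 4, asserts that this algorithm has factor of optimality 2. It also asserts a running time of $O(N^2)$, provided an auxiliary value function is concave on its intervals of continuity. The proof combines first- and second-order optimality conditions with a study of the discontinuities of a parametric linear program. It counts each bisection as exact after a fixed number of steps.

The closest earlier argument to ours comes from multi-unit auctions. Dobzinski and Nisan [5] obtain the factor 2 for arbitrary monotone utilities, from function values alone, by optimally distributing $N^2$ equal bundles. Their proof is short, but their dynamic program takes order $N^5$ steps, so it does not give the running time in [10]. Our tools are also known. The recursion is Bellman's [2], rounding inside a knapsack dynamic program goes back to Ibarra and Kim [9], and merging rounded tables along a binary tree is used, for example, by Chan [3]. Lemma 1 below is bin-packing folklore.

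In this paper we combine these tools to obtain the factor 2 exactly, in near-linear time and without calculus. The contributions are:

i) We give a short proof that the problem has a factor-2 algorithm running in $O(N\log^4N)$ real operations and function evaluations. It covers all nonnegative nondecreasing utilities and needs neither the concavity hypothesis nor exact bisection.

ii) We give a three-item counterexample to the guarantee for the algorithm printed in [10].

iii) We correct that algorithm and prove its guarantee for sigmoid utilities with strictly unimodal derivatives.

Section II contains the preliminaries, and Section III proves the main theorem. Section IV, which is independent of that proof, treats the original algorithm. Section V concludes.

## II. PRELIMINARIES

### A. Utilities and cost model

A *sigmoid function* is a smooth increasing function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that is convex up to an inflection point $t^{\rm inf}$ and concave afterwards, with $f'(t)\to0$ as $t\to\infty$. As in [10], $f(0)$ may be positive. An arithmetic operation, a comparison of reals, or an evaluation of a utility counts as one step.

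For $t\in\mathbb R^N_{\ge0}$, write $|t|=\sum_\ell t_\ell$. For a set $P$ of items, let $t_P$ agree with $t$ on $P$ and vanish elsewhere.

### B. Packing into two bins

**Lemma 1 (Two bins).** *If $t\in[0,T]^N$ and $|t|\le 3T/2$, then in $O(N)$ steps the items can be partitioned into sets $P,Q$ with $|t_P|\le T$ and $|t_Q|\le T$.*

*Proof:* If $|t|\le T$, put every item in $P$. Otherwise, it suffices to find $P$ with $T/2\le|t_P|\le T$. If some $t_\ell\ge T/2$, take $P=\{\ell\}$. If not, add items to $P$ one at a time until their total first reaches $T/2$. ∎

## III. HYBRID KNAPSACK PROBLEM

### A. Problem description

Given utilities $f_1,\dots,f_N$, weights $w_\ell\ge0$ and a resource $T>0$, the hybrid knapsack problem is

$$
\text{maximize}\quad G(t)=\sum_{\ell=1}^N g_\ell(t_\ell)
\qquad\text{subject to}\quad t\in\mathbb R^N_{\ge0},\quad |t|\le T, \tag{1}
$$

where $g_\ell=w_\ell f_\ell$. Let $\mathrm{OPT}$ denote the supremum in (1).

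### B. Approximate solution

Place the items at the leaves of a balanced binary tree with $h=\lceil\log_2N\rceil+1$ levels. We identify each node with the set of items below it. Budgets are drawn from the geometric grid

$$
\Gamma=\{\delta,\ \delta q,\ \delta q^2,\dots\}\cap[0,3T/2],
\qquad \delta=\frac{T}{4N},\qquad q=1+\frac1{6h}.
$$

> **Algorithm 1** Overspend and split
>
> 1. For each leaf $\ell$ and $s\in\Gamma$, set $V_{\{\ell\}}(s)=g_\ell(\min\{s,T\})$.
> 2. Working upwards, for each node $S$ with children $A,B$ and each $s\in\Gamma$, set
> $$V_S(s)=\max\{V_A(x)+V_B(y)\mid x,y\in\Gamma,\ x+y\le s\},$$
> where $\max\emptyset=-\infty$.
> 3. Give the root the budget $\max\Gamma$, and pass budgets down the tree using the maximizing pairs $(x,y)$. Let $t_\ell$ be the smaller of $T$ and the budget of leaf $\ell$.
> 4. Split $t$ by Lemma 1 and return the better of $t_P$ and $t_Q$.

**Theorem 2 (Hybrid knapsack problem).** *Let the utilities $f_\ell$ be nonnegative and nondecreasing; in particular, they may be any sigmoid functions. Then:*

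*i) Algorithm 1 returns a feasible allocation of value at least $\mathrm{OPT}/2$.*

*ii) Algorithm 1 takes $O(N\log^4N)$ steps, and hence $O(N^2)$ steps.*

*Proof:* Let $u$ be any feasible allocation. Label each leaf $\ell$ with $u_\ell+\delta$ and each inner node with the sum of its children's labels, each time rounding up to the next number in $\delta,\delta q,\delta q^2,\dots$. Rounding costs a factor of at most $q$ per level, so every label is at most

$$
q^h(|u|+N\delta)\le e^{1/6}\cdot\frac{5T}{4}<\frac{3T}{2}.
$$

Thus all labels lie in $\Gamma$, and the labels of two siblings form an admissible pair in step 2 for the label of their parent. By induction from the leaves, $V_S$ at the label of $S$ is at least $\sum_{\ell\in S}g_\ell(u_\ell)$. Every $V_S$ is nondecreasing, so $V_{\rm root}(\max\Gamma)\ge G(u)$.

Since $u$ was arbitrary, step 3 produces $t\in[0,T]^N$ with

$$
G(t)=V_{\rm root}(\max\Gamma)\ge\mathrm{OPT}.
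$$

No node passes down more than it receives, so $|t|\le3T/2$. By Lemma 1, both $t_P$ and $t_Q$ are feasible. The first statement now follows from

$$
G(t_P)+G(t_Q)=G(t)+G(0)\ge\mathrm{OPT}.
$$

For the second statement, note that $|\Gamma|\le1+\ln(6N)/\ln q=O(\log^2N)$. To compute one entry $V_S(s)$, it suffices to pair each $x$ with the largest admissible $y$. This $y$ moves down as $x$ moves up, so the entry costs $O(|\Gamma|)$ steps. There are $2N-1$ nodes with $|\Gamma|$ entries each, and steps 3 and 4 cost $O(N)$. The total is $O(N|\Gamma|^2)=O(N\log^4N)$. ∎

## IV. THE MULTIPLIER ALGORITHM

Theorem 4 of [10] is phrased in terms of a particular procedure, Algorithm 3 of that paper. We now show that this literal statement is false and how to correct it.

### A. Description and a counterexample

Assume that the weights are positive. Let $f^\dagger(y)$ be the largest solution of $f'(t)=y$, or $0$ if there is none, and let $\alpha_{\max}=\max_\ell g_\ell'(t^{\rm inf}_\ell)$. For $0<\alpha\le\alpha_{\max}$, the algorithm assigns item $\ell$ the size and value

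$$
c_\ell=f_\ell^\dagger(\alpha/w_\ell),\qquad v_\ell=g_\ell(c_\ell). \tag{2}
$$

The associated fractional knapsack problem has value

$$
F_{\rm LP}(\alpha)=\max\Big\{\sum_\ell x_\ell v_\ell\ \Big|\ x\in[0,1]^N,\ \sum_\ell x_\ell c_\ell\le T\Big\}.
$$

> **Algorithm 2** Multiplier algorithm of [10]
>
> 1. Choose $\alpha$ maximizing $F_{\rm LP}$.
> 2. Sort the items by decreasing $v_\ell/c_\ell$. Select the longest prefix that fits, or the next item alone if its value is larger. Allocate $c_\ell$ to each selected item.
> 3. If it is better to give all of $T$ to one item with $t_\ell^{\rm inf}>T$, do so. Otherwise, give the unused resource to the best unselected item.

**Example 3 (Failure of the factor 2).** Let $\sigma(z)=1/(1+e^{-z})$. Take $T=100$, unit weights, and

$$
f_1(t)=\tfrac32+\tfrac1{10}\,\sigma\big(10(t-60)\big),\qquad f_2(t)=f_3(t)=\sigma(t-45).
$$

Write $\alpha=\sigma'(z)$ with $z\ge0$. Then $c_1=60+z/10$ and $c_2=c_3=45+z$, while $1.5<v_1<1.6$ and $v_2=v_3<1$. Hence item 1 always has the largest ratio $v_\ell/c_\ell$.

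If $c_1>T$, then $F_{\rm LP}<1.6$, whereas $F_{\rm LP}=1.55+4/9$ at $z=0$. At a maximizer we therefore have $c_1\le T<c_1+c_2$, and step 2 selects item 1 alone. No inflection point exceeds $T$, and at most 40 units remain for step 3. The output is worth less than $1.6+2\sigma(-5)<1.62$. The feasible allocation $(0,50,50)$ is worth more than $1.5+2\sigma(5)>3.48$, which is more than twice as much. □

The cause is that (2) credits an item with utility that it earns without any resource. A second defect is that the item selected alone in step 2 need not fit. For the single utility $\sigma(t-10)$ and $T=10$, we have $F_{\rm LP}=10\sigma(z)/(10+z)$. This is larger at $z=2$ than at $z=0$, so the selected size exceeds $T$.

### B. Corrected algorithm

We remove both defects by replacing (2) with

$$
c_\ell=\min\{T,\ f_\ell^\dagger(\alpha/w_\ell)\},\qquad v_\ell=g_\ell(c_\ell)-g_\ell(0). \tag{3}
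$$

We also allow $\alpha=0$, with $c_\ell=T$. Items of size zero are ignored, and step 3 is applied only if it increases $G$.

We assume that each $f_\ell'$ is *strictly unimodal*, that is, strictly increasing up to $t^{\rm inf}_\ell$ and strictly decreasing afterwards. This is implicit in [10], which uses that $f_\ell'$ takes each value at most twice. The proof below applies the classical multiplier argument of Everett [7] and the greedy bound of Dantzig [4]. The underlying principle, that relaxing one constraint costs at most one item, is the one in [6], [12].

**Theorem 4 (Corrected multiplier algorithm).** *For positive weights and sigmoid utilities with strictly unimodal derivatives, Algorithm 2 with these corrections has the following properties:*

*i) For every maximizer of $F_{\rm LP}$, it returns a feasible allocation of value at least $\mathrm{OPT}/2$.*

*ii) A single bisection converges to a maximizer, using $O(N)$ operations and evaluations of $f_\ell,f_\ell^\dagger$ per iteration. If, as in [10], bisection is counted as exact after a fixed number of iterations, the running time is $O(N\log N)$.*

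*Proof:* Call a maximizer of $G(t)-\alpha|t|$ over $[0,T]^N$ a *response* to $\alpha$. On $[0,T]$, the function $g_\ell(s)-\alpha s$ strictly decreases, then strictly increases up to $c_\ell$, and then strictly decreases, where any phase may be empty. Hence every response has $t_\ell\in\{0,c_\ell\}$, and a response can be found with $N$ comparisons.

The vector $(T,\dots,T)$ is a response to $0$, and the zero vector is a response to $\alpha_{\max}$. Bisect $[0,\alpha_{\max}]$, keeping a response of total at least $T$ at the left end and one of total at most $T$ at the right end. The ends converge to some $\lambda$. By compactness and continuity, $\lambda$ has responses $a,b$ with $|a|\le T\le|b|$. Define

$$
D=\lambda T+\sum_\ell\ \max_{0\le s\le T}\big(g_\ell(s)-g_\ell(0)-\lambda s\big).
$$

Every feasible $u$ satisfies $G(u)-G(0)\le D$. Each maximum in the sum is nonnegative. Thus, for every $\alpha$ and every $x$ feasible for $F_{\rm LP}(\alpha)$,

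$$
\sum_\ell x_\ell v_\ell\le\lambda T+\sum_\ell x_\ell(v_\ell-\lambda c_\ell)\le D. \tag{4}
$$

At $\alpha=\lambda$, the indicator vectors of the supports of $a$ and $b$ both give equality on the right of (4). Some convex combination of them has $\sum_\ell x_\ell c_\ell=T$, and so gives equality throughout. Therefore

$$
\max_\alpha F_{\rm LP}(\alpha)=F_{\rm LP}(\lambda)=D\ge\mathrm{OPT}-G(0).
$$

Steps 2 and 3 take $O(N\log N)$ time, so the second statement follows.

Now fix any maximizer $\alpha$. Filling the fractional knapsack in order of decreasing $v_\ell/c_\ell$ is optimal, since moving capacity to an item of larger ratio loses nothing. This uses the prefix in step 2 and at most one further item, so one of the two candidates has value at least $D/2$. Both candidates fit, because $c_\ell\le T$. The output is thus worth at least $G(0)+D/2\ge\mathrm{OPT}/2$. ∎

## V. CONCLUSIONS AND FUTURE DIRECTIONS

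The factor-2 theorem for the hybrid knapsack problem follows from two facts about nonnegative nondecreasing utilities. A grid of $O(\log^2N)$ budgets suffices to match the optimum with resource $3T/2$, and the resulting allocation fits into two bins of size $T$. For strictly unimodal derivatives, the multiplier algorithm of [10] also attains the factor 2 once its sizes are capped at $T$ and its values are measured from $g_\ell(0)$.

We have not tried to optimize the logarithmic factors in Theorem 2. It would be of interest to remove them, and to extend the argument to several operators who share the tasks.
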